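# Exact Goal Alignment of Self-Interested Reinforcement Learning Agents

Claude

*Autonomous unpublished manuscript*

## Abstract

A network of stochastic units can be trained by rewarding each hidden unit for the growth of its outgoing weight $\mathbf v$. This rule, Weight Maximization, is known to align the unit's goal with the network's up to an error of $\mathcal O(\|\mathbf v\|_2^2)$, or of third order for units with outputs $\pm1$. We show that the error can be removed without changing the reward or the learning rule. It suffices to multiply each $\pm1$ output by an independent random gain with an explicit law of mean one and finite variance. For any fixed $B<1$, the error is then $\mathcal O(\exp(-B^2/(2\|\mathbf v\|_2^2)))$ in networks with probit or band-limited activations, and a similar bound holds for logistic activations. With a band-limited sigmoid, the error is exactly zero whenever $\|\mathbf v\|_1\le B$. Weight Maximization is then unbiased for every feedforward architecture and every bounded reward, and such networks can approximate any two-action policy. Both results are sharp: no unit whose mean output spans $(-1,1)$ achieves either of them with $B>1$.

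## 1 Introduction

Backpropagation (Rumelhart, Hinton, and Williams 1986) needs a dedicated backward phase, which is hard to reconcile with biological neurons. One alternative treats every stochastic unit as a reinforcement learning (RL) agent running REINFORCE on a shared reward (Williams 1992; Thomas 2011). The updates are unbiased, but a shared reward says little about any one unit.

Chung (2022) proposed *Weight Maximization*, in which the reward of hidden unit $l$ is the first-order change in half the squared norm of its outgoing weight $\mathbf v^{(l)}$. Write $\mathbf w^{(l)}$ for the incoming weight and $G$ for the return. The main theorem of that paper, its Theorem 2, states that

$$
\mathcal E^{(l)}:=\nabla_{\mathbf w^{(l)}}\big(\mathbf v^{(l)}\cdot\nabla_{\mathbf v^{(l)}}\mathbb E[G]\big)-\nabla_{\mathbf w^{(l)}}\mathbb E[G]=\mathcal O(\|\mathbf v^{(l)}\|_2^2). \tag{1}
$$

The *goal alignment condition* asks that the two gradients in (1) be proportional. The paper expects this to hold exactly only in special situations, such as when both the network and the reward are piecewise linear.

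Two advances have followed. Chung (2023) obtained an unbiased rule for layered Bernoulli-logistic networks by putting importance ratios into the reward. As that report notes, the units are then no longer maximizing a norm. Chung and Du (2026) kept the original reward and showed that outputs in $\{-1,+1\}$ cancel the second-order term, which leaves a cubic error. To our knowledge, this is the best known order in (1).

We determine how small the error in (1) can be. Our contributions are the following.

- We construct a unit for which the error is exponentially small, with a constant independent of width and depth, and is zero on an $L^1$ ball of outgoing weights (Theorem 2).
- We prove that the complete algorithm is unbiased on that ball. For $B=1/2$, its second moments are also bounded independently of the size of the network (Theorem 3).
- We show that exactly aligned networks approximate all two-action policies, and that widening any fixed network makes the bias exponentially small in the width (Theorem 4).
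- We prove that the radius of the ball and the constant in the exponent are optimal, and that no unit with bounded outputs does better than a power of $\|\mathbf v\|_2$ (Theorem 5).

The improvement requires a particular output distribution and a bound on the outgoing weights. Theorem 5 shows that restrictions of both kinds are necessary.

## 2 Notation

We use the model in which (1) was proved, a single-time-step Markov Decision Process. The state $S=H^{(0)}$ takes finitely many values in $[-1,1]^d$, with a constant coordinate to supply biases. Units $1,\dots,L$ are sampled in order, and each may receive input from all earlier ones. Unit $l$ outputs $H^{(l)}=h$ with probability $f_l(Z^{(l)},h)$, where $Z^{(l)}=\mathbf w^{(l)}\cdot H^{(0:l-1)}$. The action is $A=H^{(L)}$. The return satisfies $|G|\le1$ and $\mathbb E[G\mid H^{(0:L)}]=g(S,A)$, where $g$ is arbitrary.

For continuous units, $f_l$ is a density and sums over $h$ are integrals. To justify differentiation under sums, we assume that $f_l$ is continuously differentiable in $z$ and that

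$$
\sum_h(1+|h|)\sup_z\big(f_l(z,h)+|\partial_zf_l(z,h)|\big)<\infty. \tag{2}
$$

The *score* of unit $l$ is $s^{(l)}=\partial_z\log f_l(Z^{(l)},H^{(l)})$. When a hidden unit $l$ is fixed, we write $\mathbf v=(v_k)_{k>l}$ for $\mathbf v^{(l)}$ and call the units with $v_k\ne0$ its *outgoing units*. We omit the trivial case $\mathbf v=0$ from the error bounds.

A *bipolar unit* with *response* $m:\mathbb R\to[-1,1]$ outputs $X=\pm1$ with probability $(1\pm m(z))/2$. We consider three kinds of response:

- *logistic*, $m(z)=\tanh z$;
- *probit*, $m(z)=2\Phi(z)-1$, where $\Phi$ is the standard normal distribution function;
- *band-limited*, meaning that $m$ is entire and $|m(z)|\le Ce^{|\operatorname{Im}z|}$ for some $C$.

The response $\sin z$ is band-limited. So is the strictly increasing sigmoid

$$
m(z)=\frac2\pi\int_0^z\frac{1-\cos t}{t^2}\,dt, \tag{3}
$$

because $m'(z)=\frac2\pi\int_0^1(1-\omega)\cos(\omega z)\,d\omega$. It maps $\mathbb R$ onto $(-1,1)$.

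## 3 Algorithm

Weight Maximization computes, for $l=L,\dots,1$,

$$
G^{(l)}=\begin{cases}G,&l=L,\\ \mathbf v^{(l)}\cdot\Delta\mathbf v^{(l)},&l<L,\end{cases}
\qquad \delta^{(l)}=G^{(l)}s^{(l)},\qquad \Delta\mathbf w^{(l)}=\delta^{(l)}H^{(0:l-1)}. \tag{4}
$$

It then adds $\alpha\Delta\mathbf w^{(l)}$ to each $\mathbf w^{(l)}$, where $\alpha$ is the step size. We leave (4) as it is and change only what a hidden unit transmits.

Fix $B\in(0,1)$ and put

$$
a=1-B,\qquad \psi(u)=\frac{2(1-\cos au)}{(au)^2},\qquad \Lambda=\frac\pi2+2\pi\mathbb Z .
$$

Define a random gain $U$ by

$$
\Pr(U=u)=\frac{2\psi(u)}{u^2}\quad(u\in\Lambda), \tag{5}
$$

with the remaining probability placed at $0$. This is a distribution, since $0\le\psi\le1$ on $\mathbb R$ and $\sum_{u\in\Lambda}2/u^2=1$.

**Definition 1.** A *Boas unit* with response $m$ outputs $H=XU$, where $X$ is the output of a bipolar unit with response $m$ and $U$ is a fresh independent sample from (5).

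The name credits the differentiation formula of Boas (1937), which supplies the nodes $\pm\Lambda$ and the weights $1/u^2$. The gain can be viewed as a form of dropout. For $B=1/2$, it equals $\pi/2$, $0$ and $-3\pi/2$ with probabilities of about $0.77$, $0.17$ and $0.06$.

### 3.1 Goal Alignment Condition

Fix a hidden unit $l$ and its input $H^{(0:l-1)}=x$. Let $r(h)$ be the expected return when the unit is made to output the real number $h$. Define

$$
\mu_l(x)=\sum_h\partial_zf_l(\mathbf w^{(l)}\cdot x,h)\,\big(hr'(h)-r(h)\big),\qquad \varepsilon_l=\sup_x|\mu_l(x)|. \tag{6}
$$

**Lemma 1.** *The error in (1) is $\mathcal E^{(l)}=\mathbb E[\mu_l(H^{(0:l-1)})\,H^{(0:l-1)}]$.*

Appendix A.1 gives the proof. Each coordinate of $\mathcal E^{(l)}$ is thus at most $\varepsilon_l$ times the mean absolute value of the corresponding input, so it is enough to bound $\varepsilon_l$.

We control $r$ through the outgoing units alone. Set $M_k(0)=1$, and for $y>0$ set

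$$
M_k(y)=\sup_{|\operatorname{Im}z|<y}\ \sum_h|f_k(z,h)|,
$$

with $M_k(y)=\infty$ if the functions $f_k(\cdot,h)$ do not extend holomorphically to this strip.

**Lemma 2.** *If $\prod_{k>l}M_k(|v_k|y)$ is finite, then $r$ extends holomorphically to $|\operatorname{Im}\zeta|<y$ and is bounded there by this product. For a bipolar or Boas unit $k$,*

$$
M_k(y)\le\begin{cases}\cosh y&\text{for a band-limited response},\\ e^{y^2/2}&\text{for the probit response},\\ 1/\cos y&\text{for the logistic response and }y<\pi/2.\end{cases}
$$

*In all three cases, $m'^2\le1-m^2$ on $\mathbb R$. The bound $e^{y^2/2}$ also holds for any discrete or continuous unit that adds standard Gaussian noise to $Z^{(k)}$ before responding.*

Appendix A.2 gives the proof. We call unit $k$ *analytic* if $M_k(y)\le e^{y^2}$ for $0\le y\le1$. All the units in Lemma 2 are analytic. The lemma already puts the known rates into a single bound with an explicit constant.

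**Theorem 1.** *Suppose the outgoing units of $l$ are analytic. Let $q\ge2$ be an integer such that $\kappa_q=\sup_z\sum_h|h|^q|\partial_zf_l(z,h)|$ is finite and $\sum_hh^j\partial_zf_l(z,h)=0$ for all $z$ and all $2\le j<q$. Then*

$$
\varepsilon_l\le e\,(q-1)\,\kappa_q\|\mathbf v\|_2^q .
$$

Appendix A.3 gives the proof. The case $q=2$ is the rate of Chung (2022). A bipolar unit has constant second moment, so $q=3$ applies, which is the cancellation of Chung and Du (2026). The gain (5) cancels every order at once, even though its high moments are infinite. Let $C_B=24/(1-B)^2$.

**Lemma 3.** *The gain satisfies $\mathbb E[U]=1$ and $\mathbb E[U^2]=2/(1-B)$. Let $y>1$, let $r$ be holomorphic with $|r|\le M$ on $|\operatorname{Im}\zeta|<y$, and let $\varphi(\zeta)=\zeta r'(\zeta)-r(\zeta)$. Then*

$$
\tfrac12\big|\mathbb E[\varphi(U)-\varphi(-U)]\big|\le C_B\,M\,y^{-2}e^{-By}.
$$

Appendix A.4 gives the proof. In particular, a Boas unit has the same mean output $m(z)$ as the bipolar unit it is built from. We can now state the main result.

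**Theorem 2.** *Let hidden unit $l$ be a Boas unit whose response satisfies $|m'|\le1$. For every return with $|G|\le1$ and every $y>1$,*

$$
\varepsilon_l\le C_B\,y^{-2}e^{-By}\prod_{k>l}M_k(|v_k|y). \tag{7}
$$

*This has the following consequences.*

*(a) If the outgoing units are bipolar or Boas units with band-limited responses and $\|\mathbf v\|_1\le B$, then $\varepsilon_l=0$, and so*

$$
\nabla_{\mathbf w^{(l)}}\big(\mathbf v^{(l)}\cdot\nabla_{\mathbf v^{(l)}}\mathbb E[G]\big)=\nabla_{\mathbf w^{(l)}}\mathbb E[G].
$$

*(b) If the outgoing units satisfy $M_k(y)\le e^{y^2/2}$ for all $y$, as probit and band-limited units do, and $\|\mathbf v\|_2^2<B$, then*

$$
\varepsilon_l\le C_B\exp\Big(-\frac{B^2}{2\|\mathbf v\|_2^2}\Big).
$$

*(c) If the outgoing units are analytic, as logistic units are, and $\|\mathbf v\|_2^2<B/2$, then*

$$
\varepsilon_l\le C_B\exp\Big(-\min\Big\{\frac{B^2}{4\|\mathbf v\|_2^2},\ \frac{B}{2\|\mathbf v\|_\infty}\Big\}\Big).
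$$

Appendix A.5 gives the proof. The theorem places no condition on any weight other than $\mathbf v$. The outgoing units may feed into one another, so skip connections are covered.

### 3.2 Bias and Variance of the Updates

Theorem 2 concerns one unit whose outgoing weight follows the true gradient. In (4), each unit learns from the actual updates of later units. The next theorem accounts for this.

**Theorem 3.** *Let all hidden units be Boas units and let the output unit be bipolar, with logistic, probit or band-limited responses. Put $\tau=\sqrt{2/(1-B)}$ and $b=\max_{l<L}\|\mathbf v^{(l)}\|_1$. Let $D$ be the largest number of edges on a directed path between units. For every $l$,*

$$
\big\|\mathbb E[\Delta\mathbf w^{(l)}]-\nabla_{\mathbf w^{(l)}}\mathbb E[G]\big\|_\infty\le\tau\Big(\max_{k<L}\varepsilon_k\Big)\sum_{j=0}^{D-1}(\tau b)^j,
$$

$$
\mathbb E\big[(\delta^{(l)})^2\mid H^{(0:l-1)}\big]\le\max\{1,\tau b\}^{2D}.
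$$

*In particular, if the responses are band-limited and $b\le B$, then every update is unbiased. If also $B=1/2$, the conditional second moment is at most $1$ at every depth and width.*

Appendix A.6 gives the proof. The constraint $b\le B$ is convex and leaves the weights on the state free. If the weights are projected onto it after each step, with rewards computed from the raw updates (4), then Weight Maximization with band-limited responses is exactly projected stochastic gradient ascent on $\mathbb E[G]$.

The constraint can always be met by adding units. Consider a deterministic network

$$
o_l=m\Big(\theta_{l0}\cdot S+\sum_{1\le j<l}\theta_{lj}o_j\Big),\qquad l=1,\dots,L,
$$

with arbitrary weights and with policy $\Pr(A=1\mid S)=(1+o_L)/2$. Its *widening* replaces each hidden unit $l$ by $n_l$ Boas units and the output by $n_L=1$ bipolar unit, all with response $m$. Each copy of $l$ has weight $\theta_{l0}$ on the state and weight $\theta_{lj}/n_j$ on each copy of $j$.

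**Theorem 4.** *Let $m$ be logistic, probit or band-limited. The policy of the widening is within $\mathcal O(\max_{l<L}n_l^{-1/2})$ of the original policy in every state. Moreover:*

*(a) If $m$ is band-limited and $n_l\ge B^{-1}\sum_{k>l}n_k|\theta_{kl}|$ for all $l<L$, then the widening satisfies the goal alignment condition exactly, and its updates are unbiased.*

*(b) If $n_l=n$ for all $l<L$, then every coordinate of every update has bias $\mathcal O(e^{-cn})$ for some $c>0$.*

*The constants depend only on $B$ and the original network.*

Appendix A.7 gives the proof. The widths in (a) can be chosen one at a time, starting from the output. By Cybenko (1989), linear combinations of continuous sigmoids of affine functions are dense in $C([-1,1]^d)$. Hence exactly aligned networks with the sigmoid (3) approximate every two-action policy arbitrarily well.

### 3.3 Limits of Goal Alignment

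Shrinking the outputs of a unit has the same effect as shrinking its outgoing weight, so units must be compared on a common scale. Call a unit *normalized* if the supremum and infimum over $z$ of its mean output differ by at least $2$. Boas units with the logistic, probit, sine or sigmoid (3) response are normalized.

**Theorem 5.** *Consider any unit satisfying (2).*

*(a) Suppose its outputs are bounded and its mean is not constant. Then it is the hidden unit of a two-unit network in which $\mathcal E^{(1)}=cv^j+\mathcal O(|v|^{j+1})$ as $v\to0$, for some $c\ne0$ and $j\ge2$. For a bipolar unit, $j=3$.*

*(b) Suppose it is normalized, and let $\rho>1$. Consider networks in which it is unit $1$ and all other units are bipolar with response $\sin z$. One such network has $\|\mathbf v\|_1<\rho$ and $\mathcal E^{(1)}\ne0$. There is also $c>0$ such that, for every $t>0$, one such network has*

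$$
\|\mathbf v\|_2=t\qquad\text{and}\qquad|\mathcal E^{(1)}|\ge c\exp\Big(-\frac{\rho^2}{2t^2}\Big).
$$

*(c) Suppose it is hidden unit $l$ of any network. Let $\mathcal E_i(t)$ be coordinate $i$ of $\mathcal E^{(l)}$ when $\mathbf v$ is replaced by $t\mathbf v$. Then $\sup_{t\ge1}|\mathcal E_i(t)|\ge|\partial\mathbb E[G]/\partial w^{(l)}_i|$, with the derivative taken at the original weights.*

Appendix A.8 gives the proof. By (a), the cubic order for bipolar units cannot be improved, and the gain must be unbounded. By (b), the conclusions of Theorem 2(a) and 2(b), which hold for every $B<1$, fail for every normalized unit when $B>1$. By (c), the error can vanish at all outgoing weights only if the gradient does too.

## 4 Related Work

The closest works are Chung (2022), Chung (2023), and Chung and Du (2026). We take the rule and the alignment condition from the first. The extension of $r$ to outputs that the unit never produces is the "natural extension" of the second. That report also studies rewards built from higher-order Taylor expansions. Its unbiased rule needs no bound on the weights, so it covers a regime that ours does not. However, it uses the likelihood of the whole outgoing layer, and it does not improve (1). Hindsight Network Credit Assignment (Young 2022) likewise obtains unbiased updates from the likelihoods of outgoing units. A Boas unit receives only the scalar $\mathbf v\cdot\Delta\mathbf v$.

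Our analytic tools are classical. The formula of Boas (1937), which extends one of Riesz (1914), recovers the derivative of a band-limited function from its samples. Accelerating it with a multiplier and estimating the error by a contour integral is a technique from sampling theory; see Schmeisser (2009). Theis (2023) used sampling formulas of this type as randomized derivative estimators for quantum circuits. The band-limited estimates in Lemma 2 are inequalities of the type due to Duffin and Schaeffer (1938), and the threshold $1$ in Theorem 5 is the constant in Bernstein's inequality.

Cancelling bias through vanishing moments is familiar from derivative-free optimization (Polyak and Tsybakov 1990) and from superkernels in density estimation (Devroye 1992). Multiplicative noise on hidden units is familiar from dropout (Srivastava et al. 2014). What we add is that the signed coefficients of a differentiation formula can be realized as the sensitivity $\partial_zf_l$ of a unit's own output distribution. All units can then apply the formula simultaneously, in one forward pass, with no correction to their rewards.

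## 5 Future Work and Conclusion

Our results are theoretical, and we have not tested whether the smaller bias outweighs the added noise in practice. They do not cover eligibility traces, and they give no improvement when $\|\mathbf v\|_2$ is large. We also do not know whether $2/(1-B)$ is the smallest second moment of a gain that aligns goals on the ball of radius $B$.

With a suitable random gain, the error in the goal alignment condition falls from a power of $\|\mathbf v\|_2$ to an optimal exponential rate, and to zero on a ball of optimal radius. On that ball, rewarding units for the growth of their outgoing weights is exactly stochastic gradient ascent on the return, for a nonlinear class of networks that approximates every two-action policy.

## A. Proof

Since $f_l\ge0$, the derivative $\partial_zf_l$ vanishes wherever $f_l$ does. Therefore $\mathbb E[s^{(l)}\varphi(H^{(l)})\mid x]=\sum_h\partial_zf_l(\mathbf w^{(l)}\cdot x,h)\varphi(h)$ for every $\varphi$ of at most linear growth. We use this identity, and $\sum_h\partial_zf_l=0$, throughout.

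### A.1 Proof of Lemma 1

Summing over the later units gives

$$
r(h)=\sum_{h^{(l+1:L)}}g(S,h^{(L)})\prod_{k>l}f_k(c_k+v_kh,\,h^{(k)}), \tag{8}
$$

where $c_k$ collects the other inputs of unit $k$. It is real, and it depends on $x$ and $h^{(l+1:k-1)}$ but not on $h$ or $\mathbf v$. By (2), we may differentiate term by term, so $r'$ is bounded and

$$
r'(h)=\sum_{k>l}v_k\,\mathbb E[Gs^{(k)}\mid x,h]. \tag{9}
$$

Expression (8) involves $h$ and $\mathbf v$ only through $h\mathbf v$. Hence $\mathbf v\cdot\nabla_{\mathbf v}r(h)=hr'(h)$, and

$$
\mathbf v\cdot\nabla_{\mathbf v}\mathbb E[G]-\mathbb E[G]=\mathbb E_x\sum_hf_l(\mathbf w^{(l)}\cdot x,h)\big(hr'(h)-r(h)\big).
$$

Neither $r$ nor the law of $x$ depends on $\mathbf w^{(l)}$, and $x$ is integrable by (2). Differentiating in $\mathbf w^{(l)}$ gives the lemma. ∎

### A.2 Proof of Lemma 2

Replace $h$ in (8) by a complex $\zeta$ with $|\operatorname{Im}\zeta|<y$. Every term is holomorphic in $\zeta$. Take absolute values, use $|g|\le1$, and sum over $h^{(L)},h^{(L-1)},\dots,h^{(l+1)}$ in this order. Because $c_k$ is real and does not involve $h^{(k:L)}$, the sum over $h^{(k)}$ contributes a factor of at most $M_k(|v_k|y)$. This proves the bound.

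The supremum of the modulus of a holomorphic function on a disc is at most a constant times its average on a larger concentric disc. The bound on the sum of absolute values therefore makes (8) locally normally convergent, so $r$ is holomorphic.

For a bipolar or Boas unit, the triangle inequality gives

$$
\sum_h|f_k(z,h)|\le T(m(z)),\qquad T(w):=\tfrac12(|1+w|+|1-w|).
$$

*Band-limited response.* The function $\operatorname{arcosh}T(w)$ is the Green function of $\mathbb C\setminus[-1,1]$, extended by zero to the interval. It is continuous and subharmonic on $\mathbb C$, and it is at most $\log(2+2|w|)$. Thus $\operatorname{arcosh}T(m(z))-\operatorname{Im}z$ is subharmonic and bounded above in the upper half-plane, and it vanishes on $\mathbb R$. By the Phragmén–Lindelöf principle it is nonpositive. The lower half-plane is symmetric, so $T(m(z))\le\cosh(\operatorname{Im}z)$.

*Gaussian noise.* Here $f_k(z,h)=\int\phi(t-z)\tilde f(t,h)\,dt$, where $\phi$ is the standard normal density and $\tilde f(t,\cdot)$ is a probability distribution. The identity $|\phi(t-z)|=\phi(t-\operatorname{Re}z)e^{(\operatorname{Im}z)^2/2}$ gives the bound. The probit response is the case in which the unit takes the sign of its noisy input.

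*Logistic response.* We have $T(\tanh(t+iy))=\cosh t/|\cosh(t+iy)|\le1/\cos y$, since $\operatorname{Re}\cosh(t+iy)=\cosh t\cos y$. Also $1/\cos y\le e^{y^2}$ on $[0,1]$, because $\tan y\le2y$ there.

Finally, if $|m(t)|<1$, Taylor expansion gives

$$
T(m(t+iy))=1+\frac{y^2}{2}\,\frac{m'(t)^2}{1-m(t)^2}+o(y^2).
$$

Each of the three upper bounds is $1+y^2/2+o(y^2)$, so $m'(t)^2\le1-m(t)^2$. If $|m(t)|=1$, then $t$ is an extremum and $m'(t)=0$. ∎

### A.3 Proof of Theorem 1

Apply Lemma 2 with $y=1/\|\mathbf v\|_2$. Each $|v_k|y$ is at most $1$, so $|r|\le e$ on the strip. Cauchy's estimate gives $|r^{(q)}|\le e\,q!\,\|\mathbf v\|_2^q$ on $\mathbb R$. Now write

$$
hr'(h)-r(h)=-r(0)+\int_0^ht\,r''(t)\,dt .
$$

Expand $r''$ at $0$ to degree $q-3$, taking the zero polynomial when $q=2$. The right side becomes a constant, plus a linear combination of $h^j$ for $2\le j<q$, plus a remainder of modulus at most

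$$
\sup|r^{(q)}|\int_0^{|h|}\frac{t^{q-1}}{(q-2)!}\,dt\le e\,(q-1)\,\|\mathbf v\|_2^q\,|h|^q .
$$

Only the remainder contributes to (6). ∎

### A.4 Proof of Lemma 3

**Second moment.** We have $\psi(u)=\int_{-1}^1(1-|t|)e^{iatu}\,dt$. Its Fourier transform is therefore supported in $[-a,a]\subset(-1,1)$, and $\int\psi=2\pi/a$. In the Poisson summation formula over $\Lambda$, only frequency zero survives. Hence

$$
\mathbb E[U^2]=2\sum_{u\in\Lambda}\psi(u)=\frac1\pi\int\psi=\frac2a .
$$

**A residue formula.** Let $K(\zeta)=\psi(\zeta)/\cos\zeta$. It is even, $K(0)=1$, and its poles lie in $\Lambda\cup(-\Lambda)$. For $\eta\ge1$ and a positive integer $N$, let $\Gamma$ be the positively oriented boundary of the rectangle $|\operatorname{Re}\zeta|\le N\pi$, $|\operatorname{Im}\zeta|\le\eta$. Since $\sin u=1$ on $\Lambda$, any $\varphi$ holomorphic near the rectangle satisfies

$$
\frac1{2\pi i}\oint_\Gamma\frac{\varphi(\zeta)}{\zeta^2}K(\zeta)\,d\zeta
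=\varphi'(0)-\sum_{u\in\Lambda,\ |u|<N\pi}\frac{\psi(u)}{u^2}\big(\varphi(u)-\varphi(-u)\big). \tag{10}
$$

If $\varphi$ grows at most linearly on $\mathbb R$, the sum tends to $\frac12\mathbb E[\varphi(U)-\varphi(-U)]$ as $N\to\infty$.

**Bounds on the contour.** On the horizontal sides, $|\zeta|\ge1$. Using $\psi'(\zeta)=2\sin(a\zeta)/(a\zeta^2)-2\psi(\zeta)/\zeta$, we obtain

$$
|\psi|\le\frac{4e^{a\eta}}{a^2|\zeta|^2},\qquad|\psi'|\le\frac{10e^{a\eta}}{a^2|\zeta|^2}.
$$

On these sides we also have $|\cos\zeta|\ge\sinh\eta\ge0.43\,e^\eta$ and $|\tan\zeta|\le\coth\eta\le1.32$. Since $K'=(\psi'+\psi\tan\zeta)/\cos\zeta$,

$$
\max\{|K|,|K'|\}\le\frac{36\,e^{-B\eta}}{a^2|\zeta|^2}.
$$

On the vertical sides, $|\cos\zeta|\ge1$ and $|\tan\zeta|\le1$, so $K$ and $K'$ are $\mathcal O(N^{-2})$ for fixed $\eta$. As $\int_{\mathbb R}(t^2+\eta^2)^{-3/2}dt=2/\eta^2$, we conclude that

$$
\limsup_{N\to\infty}\frac1{2\pi}\oint_\Gamma\frac{\max\{|K|,|K'|\}}{|\zeta|}\,|d\zeta|\le\frac{72\,e^{-B\eta}}{\pi a^2\eta^2}\le C_B\,\eta^{-2}e^{-B\eta}. \tag{11}
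$$

**Mean.** Take $\varphi(\zeta)=\zeta$ in (10). By (11), $|1-\mathbb E[U]|\le C_B\eta^{-2}e^{-B\eta}$ for every $\eta\ge1$. Thus $\mathbb E[U]=1$.

**The inequality.** Take $\varphi(\zeta)=\zeta r'(\zeta)-r(\zeta)$ and $1\le\eta<y$. Cauchy's estimate bounds $r'$ on $\mathbb R$, so $\varphi$ grows at most linearly there. Moreover, $\varphi'(0)=0$ and $\varphi(\zeta)/\zeta^2=(r(\zeta)/\zeta)'$. Integrating by parts around the closed contour in (10) gives

$$
\tfrac12\mathbb E[\varphi(U)-\varphi(-U)]=\lim_{N\to\infty}\frac1{2\pi i}\oint_\Gamma\frac{r(\zeta)}{\zeta}K'(\zeta)\,d\zeta .
$$

Apply $|r|\le M$ and (11), and let $\eta\uparrow y$. ∎

### A.5 Proof of Theorem 2

Let $\varphi(h)=hr'(h)-r(h)$. For a Boas unit,

$$
\sum_hf_l(z,h)\varphi(h)=\frac{1+m(z)}2\,\mathbb E[\varphi(U)]+\frac{1-m(z)}2\,\mathbb E[\varphi(-U)].
$$

Therefore $\mu_l(x)=\frac12m'(\mathbf w^{(l)}\cdot x)\,\mathbb E[\varphi(U)-\varphi(-U)]$. Lemmas 2 and 3 now give (7).

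(a) The product in (7) is at most $\prod_k\cosh(|v_k|y)\le e^{\|\mathbf v\|_1y}\le e^{By}$. So $\varepsilon_l\le C_By^{-2}$ for every $y>1$, which forces $\varepsilon_l=0$. Lemma 1 gives the identity.

(b) The product is at most $e^{\|\mathbf v\|_2^2y^2/2}$. Take $y=B/\|\mathbf v\|_2^2>1$.

(c) Take $y=\min\{B/(2\|\mathbf v\|_2^2),\,1/\|\mathbf v\|_\infty\}>1$. Every $|v_k|y$ is at most $1$, so the product is at most $e^{\|\mathbf v\|_2^2y^2}\le e^{By/2}$. Hence $\varepsilon_l\le C_Be^{-By/2}$. ∎

### A.6 Proof of Theorem 3

By (4), each hidden unit satisfies

$$
\delta^{(l)}=s^{(l)}H^{(l)}\sum_{k>l}v_k\delta^{(k)}. \tag{12}
$$

The sets $\Lambda$ and $-\Lambda$ are disjoint, so a nonzero output of a Boas unit determines $X$. Its score is $Xm'/(1+Xm)$ when $U\ne0$, and it is $0$ otherwise. By Lemmas 2 and 3,

$$
\mathbb E\big[(s^{(l)}H^{(l)})^2\mid x\big]=\mathbb E[U^2]\,\frac{m'^2}{1-m^2}\le\tau^2, \tag{13}
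$$

where the ratio is read as $0$ if $|m|=1$.

**Second moment.** Let $\sigma_l^2=\sup_x\mathbb E[(\delta^{(l)})^2\mid H^{(0:l-1)}=x]$. For the output unit, $|G|\le1$ and Lemma 2 give $\sigma_L\le1$. For a hidden unit, apply Minkowski's inequality to the sum in (12), conditionally on $H^{(0:l)}$, and then apply (13). This gives $\sigma_l\le\tau\sum_{k>l}|v_k|\sigma_k$. Induction on the length of the longest path starting at $l$ yields $\sigma_l\le\max\{1,\tau b\}^D$. In particular, all the expectations below exist.

**Bias.** Let $e_l=\sup_x|\mathbb E[\delta^{(l)}-Gs^{(l)}\mid H^{(0:l-1)}=x]|$, so that $e_L=0$. For $l<L$, equation (9) and the tower property give

$$
\big|\mathbb E[G^{(l)}\mid x,h]-hr'(h)\big|=\Big|h\sum_{k>l}v_k\,\mathbb E[\delta^{(k)}-Gs^{(k)}\mid x,h]\Big|\le|h|\sum_{k>l}|v_k|e_k .
$$

Also $\mathbb E[G\mid x,h]=r(h)$. Multiply $\mathbb E[G^{(l)}-G\mid x,h]$ by the score and average over $h$. By (6) and (13),

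$$
e_l\le\varepsilon_l+\tau\sum_{k>l}|v_k|e_k .
$$

A hidden unit with no outgoing units has constant $r$, so $e_l=\varepsilon_l=0$. The same induction as before gives $e_l\le(\max_k\varepsilon_k)\sum_{j<D}(\tau b)^j$.

Finally, $\nabla_{\mathbf w^{(l)}}\mathbb E[G]=\mathbb E[Gs^{(l)}H^{(0:l-1)}]$, and every input coordinate has mean absolute value at most $\tau$. So every coordinate of the bias is at most $\tau e_l$ in absolute value.

The last two claims follow from Theorem 2(a) and from the fact that $\tau=2$ when $B=1/2$. ∎

### A.7 Proof of Theorem 4

Fix the state. Let $\bar H_l$ be the average output of the copies of hidden unit $l$, and put $d_l=(\mathbb E[(\bar H_l-o_l)^2])^{1/2}$. These copies share the input $Z_l=\theta_{l0}\cdot S+\sum_j\theta_{lj}\bar H_j$. Given the earlier groups, they are independent, with mean $m(Z_l)$ and variance at most $\tau^2$. Since $|m'|\le1$,

$$
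d_l\le\frac{\tau}{\sqrt{n_l}}+\sum_{1\le j<l}|\theta_{lj}|d_j,\qquad|\mathbb E[A]-o_L|\le\sum_{1\le j<L}|\theta_{Lj}|d_j .
$$

The approximation claim follows by induction on $l$.

The outgoing weight of a copy of $l$ satisfies

$$
\|\mathbf v\|_1=\sum_{k>l}\frac{n_k|\theta_{kl}|}{n_l},\qquad\|\mathbf v\|_2^2=\sum_{k>l}\frac{n_k\theta_{kl}^2}{n_l^2},\qquad\|\mathbf v\|_\infty=\max_{k>l}\frac{|\theta_{kl}|}{n_l}.
$$

In (a), $\|\mathbf v\|_1\le B$, so Theorems 2(a) and 3 apply. In (b), the three quantities are $\mathcal O(1)$, $\mathcal O(1/n)$ and $\mathcal O(1/n)$, and the longest path has fewer than $L$ edges. Theorems 2(c) and 3 then give the exponential bound. ∎

### A.8 Proof of Theorem 5

In (a) and (b), take a single state $S=1$ and the return $G=A\in\{-1,1\}$. The given unit is unit $1$, with law $f$ and incoming weight $z_0$. By Lemma 1, $\mathcal E^{(1)}$ is the number $\mu_1(1)$.

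(a) Suppose every moment of order at least $2$ were constant in $z$. For any $z$ and $z'$, the compactly supported signed measure $h^2(f(z,h)-f(z',h))$ would annihilate all polynomials, and so would be zero. The two laws would then agree away from $0$ and have the same mean, a contradiction.

Let $j\ge2$ be the least order of a nonconstant moment, and choose $z_0$ at which that moment has nonzero derivative. Let the output unit be bipolar with response $\sin z$, bias $\pi/4$ and weight $v$. Then $r(h)=\sin(\pi/4+vh)$, and

$$
\mathcal E^{(1)}=\sum_{k\ge2}\frac{k-1}{k!}\sin^{(k)}(\pi/4)\,v^k\sum_hh^k\,\partial_zf(z_0,h).
$$

The first nonzero term has $k=j$. For a bipolar unit, $H^2=1$ and $H^3=H$, so $j=3$.

(b) Choose $z_+$ and $z_-$ such that the mean output at $z_+$ exceeds that at $z_-$ by more than $2/\rho$. For $\xi>0$, set

$$
F(\xi)=\sum_h\big(f(z_+,h)-f(z_-,h)\big)\frac{\sin\xi h}{\xi}.
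$$

By (2), $F$ is differentiable, and $F(0+)>2/\rho\ge F(\rho)$. So $F'(\xi)\ne0$ for some $\xi\in(0,\rho)$. We have

$$
\xi^2F'(\xi)=\sum_h\big(f(z_+,h)-f(z_-,h)\big)(\xi h\cos\xi h-\sin\xi h).
$$

The mean value theorem therefore gives $z_0$ with

$$
c_0:=\sum_h\partial_zf(z_0,h)\,(\xi h\cos\xi h-\sin\xi h)\ne0 .
$$

A single sine output unit with weight $\xi$ and no bias has $r(h)=\sin\xi h$. Then $\mathcal E^{(1)}=c_0$, which proves the first claim.

For the second claim, connect unit $1$ to $n$ sine units, each with weight $t/\sqrt n$, so that $\|\mathbf v\|_2=t$. Connect each of these to a sine output unit with weight $\omega=\xi/(t\sqrt n)$. All other weights into these units are zero. The $n$ units are independent given $h$, so

$$
r_n(h)=\operatorname{Im}\big[\beta_n(h)^n\big],\qquad\beta_n(h)=\cos\omega+i\sin\omega\,\sin(th/\sqrt n).
$$

We have $|\beta_n|\le1$ and $|n\beta_n'|\le\xi$, so $|r_n|\le1$ and $|r_n'|\le\xi$. For fixed $h$, as $n\to\infty$,

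$$
\beta_n(h)=1+\frac1n\Big(i\xi h-\frac{\xi^2}{2t^2}\Big)+\mathcal O(n^{-2}),\qquad n\beta_n'(h)\to i\xi .
$$

Hence $r_n(h)\to e^{-\xi^2/(2t^2)}\sin\xi h$ and $r_n'(h)\to e^{-\xi^2/(2t^2)}\xi\cos\xi h$. By dominated convergence in (6), $\mathcal E^{(1)}\to c_0e^{-\xi^2/(2t^2)}$. Since $\xi<\rho$, the claim holds with $c=|c_0|/2$ and $n$ large enough.

(c) Let $Q(t)$ be coordinate $i$ of $\nabla_{\mathbf w^{(l)}}\mathbb E[G]$ at outgoing weight $t\mathbf v$. By (8),

$$
Q(t)=\mathbb E_x\Big[x_i\sum_h\partial_zf_l(\mathbf w^{(l)}\cdot x,h)\,r(th)\Big].
$$

By (2), $Q$ is bounded and continuously differentiable. Lemma 1 gives $\mathcal E_i(t)=tQ'(t)-Q(t)=t^2\,(Q(t)/t)'$. Since $Q(t)/t\to0$ as $t\to\infty$,

$$
|Q(1)|=\Big|\int_1^\infty\frac{\mathcal E_i(t)}{t^2}\,dt\Big|\le\sup_{t\ge1}|\mathcal E_i(t)|.\qquad∎
$$
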